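# Empirical Likelihood Auditing of Overlapping Groups: Disjoint Groups Are Least Favorable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness audits often ask whether any of $m$ subpopulations has a disparity above a tolerance. When the subpopulations overlap, the joint empirical likelihood statistic has a chi-bar-square limit whose weights depend on an unknown, often singular, covariance matrix. We prove that overlap never makes this limit stochastically larger. The binomial mixture of chi-square laws that is exact for disjoint groups is therefore a uniformly valid asymptotic calibration for every family of groups. Its critical value grows like $m/2$, whereas the classical covariance-free value grows like $m$. The result follows from a Slepian-type inequality for chi-bar-square weights: raising the correlations of a totally positive Gaussian vector decreases all their half-tail sums. We also show that $m$ can be replaced by the rank of the group indicators plus a constant depending only on the level, and by the rank itself when this is at most four. The same inequality extends Wendel's theorem, as an upper bound, to positively correlated Gaussian points, and solves the isodiametric problem for all intrinsic volumes of simplices.

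*Keywords:* Fairness auditing; Chi-bar-square distribution; Slepian inequality; Conic intrinsic volumes

## 1 Introduction

Predictive models help decide who is released on bail, offered credit or invited to an interview. External audits check whether such models treat subpopulations differently (Angwin et al., 2016; Cherian and Candès, 2024). The audited subpopulations are seldom disjoint, since the same defendant is counted under a sex, an age band and their intersection.

Tang et al. (2026a) base such audits on empirical likelihood (EL; Owen, 1990), which lets the auditor read critical values from a table. Their joint test is two-sided and assumes a nonsingular covariance matrix. Their one-sided test treats one group at a time, and their guarantee for flagging several groups assumes disjointness, as does that of Tang et al. (2026b). This leaves a natural question. *If the one-sided test is applied to all groups jointly, can overlap make its null distribution larger than it is for disjoint groups?*

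Joint one-sided statistics have chi-bar-square limits (Kudô, 1963; El Barmi, 1996; Silvapulle and Sen, 2005), and their calibration has taken two routes. One lets the critical value depend on the data, through resampling (Canay, 2010) or the active constraints (Al Mohamad et al., 2020; Cox and Shi, 2023). The other bounds the null law. The bound $\frac12\chi^2_{m-1}+\frac12\chi^2_m$ of Perlman (1969) and Kodde and Palm (1986) is optimal over all covariance matrices, but gains little over a two-sided calibration. Robertson and Wright (1982) obtained a binomial bound for the simple order with unknown weights. Cohen et al. (2020) search numerically for the worst quantile over a range of correlation matrices.

The available Gaussian comparisons do not answer the question. Those of Slepian (1962) and Mulgund (2026) concern the largest coordinate, and that of Fogarty (2026) keeps the statistic fixed while the covariance changes. Here the statistic itself changes with the covariance.

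Our starting point is that every estimating function of the audit is the same residual multiplied by an indicator. The product of any two is therefore nonnegative. We show that this sign condition determines the least favorable law. To our knowledge, the following results are new.

- **Comparison inequality:** A Gaussian vector whose precision matrix has nonpositive off-diagonal entries has the stochastically largest chi-bar-square law among all Gaussian vectors with correlations at least as large (Theorem 2).
- **Sharp calibration:** Disjoint groups are least favorable. No eigenvalue condition is needed, and the target may be estimated from a reference group (Theorem 3).
- **Redundant groups:** The number of groups may be replaced by the rank of their indicators, up to an additive constant (Theorem 4).
- **Geometric consequences:** We obtain sharp inequalities for Gaussian convex hulls and for intrinsic volumes (Corollary 2).

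Section 2 fixes the problem. Sections 3 and 4 treat certification and flagging, Section 5 compares critical values, and Section 6 concludes. The geometric consequences and all proofs are in the Supplemental Material.

## 2 The setup

An auditor observes a sample $(X_i,Y_i)$, $1\le i\le n$, from a law $P$ and evaluates a fixed prediction rule $f$ through a metric $M_i=M(f(X_i),Y_i)$. The groups $G_1,\dots,G_m$ are fixed subsets of the sample space and may overlap in any way. We use the disparity of Cherian and Candès (2024).

**Definition 1.** The disparity of $G$ relative to a target $\theta_P$ is $\epsilon_G=\mathbb E_P[M\mid G]-\theta_P$.

We allow a *known target*, or a *reference target* $\theta_P=\mathbb E_P[M\mid G_0]$ with $G_0$ disjoint from all audited groups. The second case covers, for example, comparisons of African-American subgroups with Caucasian defendants. Given a tolerance $\epsilon_0$, we test
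$$H_0:\ \epsilon_{G_j}\le\epsilon_0\ \text{ for all }j\qquad\text{versus}\qquad H_1:\ \epsilon_{G_j}>\epsilon_0\ \text{ for some }j.$$

**Notation.** Inequalities between vectors or matrices, and the positive part $z^+$, are entrywise. The principal submatrix of $\Sigma$ indexed by $S$ is $\Sigma_S$. Let $\mathcal N_m$ be the set of positive semidefinite $m\times m$ matrices with nonnegative entries and positive diagonal. With $\chi_0^2=0$, put
$$\Psi_j(x)=\mathbb P(\chi^2_j>x),\qquad B_m(x)=2^{-m}\sum_{j=0}^m\binom mj\Psi_j(x).$$
For $0<\alpha<1/2$, define $c_\alpha(m)>0$ by $B_m(c_\alpha(m))=\alpha$.

## 3 Model fairness certification

### 3.1 Joint EL and EEL statistics

Let $s_i\in\{0,1\}^m$ record the groups containing observation $i$, and set
$$g_i(\theta)=(M_i-\theta-\epsilon_0)s_i,\qquad g_{0i}(\theta)=(M_i-\theta)\mathbf 1\{(X_i,Y_i)\in G_0\}.$$
For a known target, call a probability vector $p$ *feasible* if $\sum_ip_ig_i(\theta_P)\le0$. For a reference target, call it feasible if, for some $\theta$, both $\sum_ip_ig_i(\theta)\le0$ and $\sum_ip_ig_{0i}(\theta)=0$. Throughout, $T_n$ is either the EL or the Euclidean EL (EEL) statistic,
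$$\inf_{p\text{ feasible}}\Big\{-2\sum_{i=1}^n\log(np_i)\Big\}\qquad\text{or}\qquad\inf_{p\text{ feasible}}\sum_{i=1}^n(np_i-1)^2,\tag{3.1}$$
with $\inf\emptyset=\infty$. For one group and a known target, the first is the one-sided statistic of Tang et al. (2026a).

We use the following conditions, with fixed constants $k_1,k_2>0$.

- **C1.** The observations are independent with common law $P$.
- **C2.** $P(G)\ge k_1$ and $\operatorname{Var}_P(M\mid G)\ge k_1$ for each audited group, and for $G_0$ when it is used.
- **C3.** $\mathbb E_P|M-\theta_P|^3\le k_2$.

**Remark 1.** The reference target is profiled out. Plugging in its sample estimate would shift $n^{-1/2}\sum_ig_i$ by a term of order one. We therefore do not use Theorem 2 of Tang et al. (2026a), which treats this shift as negligible.

For $\Sigma\in\mathcal N_m$, define
$$q(z,\Sigma)=\max_{\lambda\ge0}\,\{2\lambda^\top z-\lambda^\top\Sigma\lambda\},\qquad Q_\Sigma=q(Z,\Sigma),\quad Z\sim N(0,\Sigma).$$
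The law of $Q_\Sigma$ depends only on the correlation matrix. It is a mixture of $\chi_0^2,\dots,\chi^2_m$, whose weights we denote by $w_j(\Sigma)$. If $\Sigma$ is diagonal, its tail is $B_m$.

**Theorem 1.** *Assume C1–C3, a known target, and $\epsilon_{G_j}=\epsilon_0$ for all $j$. Then $T_n\xrightarrow{d}Q_\Sigma$, where the possibly singular matrix $\Sigma\in\mathcal N_m$ has entries*
$$\Sigma_{jk}=\mathbb E_P\big[(M-\theta_P-\epsilon_0)^2\,\mathbf 1_{G_j\cap G_k}\big].\tag{3.2}$$

### 3.2 The least favorable overlap

The weights are best compared through their half-tail sums
$$h_j(\Sigma)=w_j(\Sigma)+w_{j+2}(\Sigma)+w_{j+4}(\Sigma)+\cdots.$$
Summation by parts gives, for $x>0$,
$$\mathbb P(Q_\Sigma>x)=h_1(\Sigma)\Psi_1(x)+\sum_{j\ge2}h_j(\Sigma)\{\Psi_j(x)-\Psi_{j-2}(x)\},\tag{3.3}$$
in which every $h_j$ that appears has a positive coefficient. The next theorem is our main result.

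**Theorem 2.** *Let $\Sigma_0,\Sigma_1\in\mathcal N_m$ have the same diagonal and satisfy $\Sigma_1\ge\Sigma_0$ entrywise. Suppose that either*

*(a) $\Sigma_0$ is nonsingular and $\Sigma_0^{-1}$ has nonpositive off-diagonal entries, or*

*(b) $\Sigma_0$ is block diagonal and $\Sigma_1$ has the same diagonal blocks.*

*Then, for all $j$ and all $x>0$,*
$$h_j(\Sigma_1)\le h_j(\Sigma_0),\qquad \mathbb P(Q_{\Sigma_1}>x)\le\mathbb P(Q_{\Sigma_0}>x).$$
*Under (a), if $\Sigma_1\ne\Sigma_0$, these inequalities are strict for $2\le j\le m$ and all $x>0$.*

Condition (a) is total positivity of order two for $N(0,\Sigma_0)$ (Karlin and Rinott, 1983). It holds for every equicorrelation matrix with $0\le\rho<1$. Thus, if all correlations are at least $\rho$, equicorrelation is least favorable. Condition (b) says that a joint audit of several families, such as age groups and regions, is dominated by a sum of independent audits of those families.

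**Remark 2.** Some condition on $\Sigma_0$ is needed. Consider the $3\times3$ correlation matrix with $\Sigma_{13}=\Sigma_{23}=2^{-1/2}$ and $\Sigma_{12}=\rho$. Its determinant is $\rho(1-\rho)$. The value $\rho=0$ describes two disjoint groups and their union, and gives the tail $B_2$. At $\rho=1/2$ we have $w_3>0$, so the far tail is heavier although a correlation has increased.

**Remark 3.** For $\Sigma_0=I$ and $m\le4$, the tail inequality follows from an inclusion: vectors with Gram matrix $\Sigma_1$ fit in an $m$-dimensional orthant (Maxfield and Minc, 1962). This fails at $m=5$, already for two sexes crossed with three age bands. In a nonnegative representation of these five groups, each coordinate can serve at most one of the six overlapping pairs.

Let $\mathcal P_0$ be the set of laws satisfying $H_0$, C2 and C3, and write
$$\operatorname{Size}(x)=\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}\mathbb P_P(T_n>x).$$

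**Theorem 3.** *Assume C1. For any $m$ groups and either kind of target,*
$$\operatorname{Size}(x)\le B_m(x)\qquad\text{for all }x>0.$$
*In the setting of Theorem 1, $\lim_n\mathbb P_P(T_n>x)=B_m(x)$ if and only if the matrix (3.2) is diagonal. In particular, disjoint groups attain the bound.*

This justifies the following procedure.

> **Algorithm 1 (joint one-sided certification).**
> 1. Compute $T_n$ from (3.1).
> 2. If $T_n>c_\alpha(m)$, report that some group exceeds the tolerance.
> 3. Otherwise, report that no violation was detected.

### 3.3 Linearly dependent groups

Intersectional audits contain many linear relations among the groups. Let $r$ be the dimension of the span of $\mathbf 1_{G_1},\dots,\mathbf 1_{G_m}$. It is known from the group definitions.

**Theorem 4.** *Assume C1, with either kind of target.*

*(a) If $r\le4$, then $\operatorname{Size}(x)\le B_r(x)$ for all $x>0$.*

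*(b) For every $r$ and all $x\ge r/2$, $\operatorname{Size}(x)\le B_r(x)+80/\sqrt r$.*

*(c) For each $\alpha\in(0,1/2)$ there is an integer $N_\alpha$, depending only on $\alpha$, such that $\operatorname{Size}(c_\alpha(r+N_\alpha))\le\alpha$ for every family of groups.*

None of these bounds involves $m$. The constants in (b) and (c) are not optimized.

## 4 Flagging performance disparities

Theorem 3 applies to every subfamily, so it can be combined with closed testing (Marcus et al., 1976; Goeman and Solari, 2011). For $S\subset\{1,\dots,m\}$, let $T_n(S)$ be the statistic for the groups indexed by $S$. Call $S$ *retained* if it is empty or $T_n(S)\le c_\alpha(|S|)$. For a set $R$ of flagged groups, put
$$\widehat V(R)=\max\{|S\cap R|:S\text{ is retained}\}.$$

**Corollary 1.** *Uniformly over laws satisfying C1–C3, with probability at least $1-\alpha-o(1)$,*
$$\#\{j\in R:\epsilon_{G_j}\le\epsilon_0\}\le\widehat V(R)\qquad\text{simultaneously for all }R.$$

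Flagging the groups with $\widehat V(\{j\})=0$ thus controls the asymptotic familywise error rate under arbitrary overlap. The bound also applies to any list chosen from the data, including a Benjamini–Hochberg list.

## 5 Numerical illustration

Table 1 is obtained from the distribution functions, without simulation.

**Table 1.** Critical values at $\alpha=0.05$.

| $m$ | 2 | 3 | 4 | 5 | 6 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| $\chi^2_m$ | 5.99 | 7.81 | 9.49 | 11.07 | 12.59 | $\sim m$ |
| Perlman–Kodde–Palm | 5.14 | 7.05 | 8.76 | 10.37 | 11.91 | $\sim m$ |
| $c_\alpha(m)$ | 4.23 | 5.43 | 6.50 | 7.48 | 8.41 | $\sim m/2$ |

Consider the two sexes and three age bands in the COMPAS analysis of Tang et al. (2026a), for which $m=5$ and $r=4$. The classical value is $10.37$, or $8.76$ if the rank is used. Theorem 3 gives $7.48$, and Theorem 4 gives $6.50$.

With a known target, no constant below $c_\alpha(4)$ is valid for all populations. To see this, let $M$ be independent of group membership with mean $\theta_P+\epsilon_0$, and let the proportion of men tend to zero while each age band retains a fixed share of the women. The correlation matrix of the male group and the three age bands tends to $I_4$, and adding the fifth group can only increase the statistic.

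## 6 Concluding remarks

Overlap can only make the joint one-sided audit asymptotically conservative, so a single table calibrates every family of groups.

Two limits should be noted. First, we have not proved that Theorem 4(a) holds for $r\ge5$, although we conjecture that it does. Second, the reference group cannot be replaced by the whole population. If the groups form a partition, the target is the unknown population mean and $\epsilon_0=0$, then $H_0$ forces all group means to agree. The limit is then $\chi^2_{m-1}$, whose mean exceeds $m/2$ for $m\ge3$.

## References

- Al Mohamad, D., van Zwet, E., Cator, E. and Goeman, J. (2020). Adaptive critical value for constrained likelihood ratio testing. *Biometrika* 107.
- Amelunxen, D. and Lotz, M. (2017). Intrinsic volumes of polyhedral cones: a combinatorial perspective. *Discrete Comput. Geom.* 58.
- Angwin, J., Larson, J., Mattu, S. and Kirchner, L. (2016). Machine bias. *ProPublica*.
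- Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376.
- Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.
- Canay, I. (2010). EL inference for partially identified models. *J. Econometrics* 156.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Cherian, J. and Candès, E. (2024). Statistical inference for fairness auditing. *J. Mach. Learn. Res.* 25.
- Cohen, P., Olson, M. and Fogarty, C. (2020). Multivariate one-sided testing in matched observational studies as an adversarial game. *Biometrika* 107.
- Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Rev. Econ. Stud.* 90.
- El Barmi, H. (1996). Empirical likelihood ratio test for or against a set of inequality constraints. *J. Statist. Plann. Inference* 55.
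- Fogarty, C. (2026). Gaussian comparison above the median. arXiv:2607.06874.
- Goeman, J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.
- Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes. *Ann. Appl. Probab.* 27.
- Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* 52/53.
- Kodde, D. and Palm, F. (1986). Wald criteria for jointly testing equality and inequality restrictions. *Econometrica* 54.
- Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50.
- Marcus, R., Peritz, E. and Gabriel, K. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63.
- Maxfield, J. and Minc, H. (1962). On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.* 13.
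- McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.
- Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
- Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.
- Perlman, M. (1969). One-sided testing problems in multivariate analysis. *Ann. Math. Statist.* 40.
- Plackett, R. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- Robertson, T. and Wright, F. (1982). Bounds on mixtures of distributions arising in order restricted inference. *Ann. Statist.* 10.
- Schlenker, J.-M. and Souam, R. (2003). Higher Schläfli formulas and applications. *Compositio Math.* 135.
- Silvapulle, M. and Sen, P. (2005). *Constrained Statistical Inference*. Wiley.
- Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.
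- Tang, J., Xie, C., Zeng, X. and Zhu, L. (2026a). Empirical likelihood-based fairness auditing: distribution-free certification and flagging. arXiv:2601.20269.
- Tang, J., Xie, C. and Zhu, L. (2026b). Tolerance-based fairness auditing: violation certification and sensitivity screening. arXiv:2610.01005.
- Wendel, J. (1962). A problem in geometric probability. *Math. Scand.* 11.

# SUPPLEMENTAL MATERIAL

## A Geometric consequences

We recall two standard facts (McCoy and Tropp, 2014; Amelunxen and Lotz, 2017). Let $C\subset\mathbb R^d$ be a polyhedral cone with dual $C^*$, let $\Pi_C$ be the projection onto $C$, and let $\xi\sim N(0,I_d)$. The intrinsic volume $v_j(C)$ is the sum, over the $j$-dimensional faces, of the internal angle times the external angle. Put $h_j(C)=v_j(C)+v_{j+2}(C)+\cdots$.

- **(F1)** The variable $\|\Pi_C\xi\|^2=\max_{y\in C}(2y^\top\xi-\|y\|^2)$ is a mixture of the laws $\chi^2_j$ with weights $v_j(C)$. Also $v_d(C)=\mathbb P(\xi\in C)$ and $v_j(C^*)=v_{d-j}(C)$.
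- **(F2)** If $C$ is not a subspace, then $h_0(C)=h_1(C)=1/2$. A uniform random subspace of codimension $k$ then meets $C\setminus\{0\}$ with probability $2h_{k+1}(C)$.

By (F1), $w_j(\Sigma)=v_j(C)$ when $C$ is generated by vectors with Gram matrix $\Sigma$.

**Corollary 2.** *(a) Let $\zeta_1,\dots,\zeta_m\in\mathbb R^k$, $1\le k<m$, be the columns of a matrix with independent $N(0,\Sigma)$ rows, where $\Sigma\in\mathcal N_m$. Then*
$$\mathbb P\big(0\in\operatorname{conv}\{\zeta_1,\dots,\zeta_m\}\big)\le2^{1-m}\sum_{i=k}^{m-1}\binom{m-1}{i},$$
*with equality if and only if $\Sigma$ is diagonal.*

*(b) Among convex hulls of $m$ points of Euclidean space with diameter at most one, the regular simplex with unit edges maximizes every intrinsic volume $V_j$.*

In (a), the diagonal case is the formula of Wendel (1962), and the bound for $k=1$ follows from Slepian's inequality. In (b), the cases of mean width, surface area and volume are classical.

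## B Proofs of the theorems in Section 3

### B.1 Properties of the limit law

**Lemma B.1.** *Let $\Sigma\in\mathcal N_m$. The maximum defining $q(z,\Sigma)$ is attained, and each maximizer satisfies $\|\lambda\|\le2\|z^+\|/\min_j\Sigma_{jj}$. A vector $\lambda\ge0$ is a maximizer if and only if*
$$z-\Sigma\lambda\le0,\qquad\lambda^\top(z-\Sigma\lambda)=0,\tag{B.1}$$
*and then $q=\lambda^\top z=\lambda^\top\Sigma\lambda$. The function $q$ is jointly continuous and nondecreasing in $z$, and $q(z,\Sigma)=q(z^+,\Sigma)$.*

*Proof.* For $\lambda\ge0$, the objective is at most $2\|\lambda\|\|z^+\|-\|\lambda\|^2\min_j\Sigma_{jj}$. This gives attainment, the bound and continuity. Conditions (B.1) are the optimality conditions of a concave program, and monotonicity in $z$ is immediate.

If $z_j\le0$, replacing a positive $\lambda_j$ by zero strictly increases the objective, because $\Sigma\ge0$. Hence only $z^+$ matters. ∎

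Now let $\Sigma$ be any positive definite matrix. The maximizer $\lambda=\lambda(z)$ is the projection of $\Sigma^{-1}z$ onto the orthant in the $\Sigma$-norm, so it is unique and Lipschitz in $z$. By (B.1), its support equals $S$ exactly on
$$A_S=\{z:\ \Sigma_S^{-1}z_S>0,\ \ z_{S^c}-\Sigma_{S^cS}\Sigma_S^{-1}z_S\le0\}.$$
On this set, $\lambda_S=\Sigma_S^{-1}z_S$ and $q=z_S^\top\Sigma_S^{-1}z_S$.

Under $N(0,\Sigma)$, the two vectors defining $A_S$ are independent and nondegenerate, so $\mathbb P(A_S)>0$. Fix $\nu>0$ and put $u=(1+\nu)^{-1/2}$. If $H$ is a homogeneous polynomial of degree $k$, the substitution $z_S=uy$ gives
$$\mathbb E\big[e^{-\nu Q_\Sigma/2}H(\lambda);A_S\big]=u^{|S|+k}\,\mathbb E[H(\lambda);A_S].\tag{B.2}$$
Taking $H=1$ yields the classical mixture representation
$$\mathbb Ee^{-\nu Q_\Sigma/2}=\sum_{j=0}^mw_j(\Sigma)u^j,\qquad w_j(\Sigma)=\sum_{|S|=j}\mathbb P(A_S).\tag{B.3}$$
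By Lemma B.1, the Laplace transform on the left is continuous on $\mathcal N_m$. A polynomial of degree at most $m$ is determined linearly by $m+1$ of its values. Hence the mixture representation extends to singular $\Sigma\in\mathcal N_m$, and the weights are continuous on $\mathcal N_m$.

### B.2 Proof of Theorem 1

**Lemma B.2.** *Let $d_1,\dots,d_n$ be random, with $\sum_id_i=\sum_id_i^2=D=O_p(1)$ and $\max_i|d_i|=o_p(1)$.*

*(i) With probability tending to one, $p_i=(1-d_i)/(n-D)$ is a probability vector. Both objectives in (3.1) equal $D+o_p(1)$ at this vector.*

*(ii) The infimum of either objective over probability vectors with $\sum_ip_id_i\le0$ is at least $D-o_p(1)$.*

*Proof.* We have $\sum_i|d_i|^3\le D\max_i|d_i|=o_p(1)$. In (i), the EL objective is therefore
$$-2\sum_i\log(1-d_i)+2n\log(1-D/n)=2D+D-2D+o_p(1),$$
and the EEL objective equals $nD/(n-D)$.

In (ii), the inequality $\log t\le t-1$ gives $\sum_i\log\{np_i(1+d_i)\}\le n\sum_ip_id_i\le0$. Thus the EL objective is at least $2\sum_i\log(1+d_i)=D+o_p(1)$. Also $\sum_i(np_i-1)d_i\le-D$, so the EEL objective is at least $D$ by Cauchy–Schwarz. ∎

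We work along an arbitrary sequence $P_n\in\mathcal P_0$, since Theorems 3 and 4 require this. Write $g_i=g_i(\theta_{P_n})$ and $g_{0i}=g_{0i}(\theta_{P_n})$. After passing to a subsequence, we may assume that
$$\sqrt n\,\mathbb Eg_1\to\mu\in[-\infty,0]^m,\qquad\mathbb E\big[(M_1-\theta_{P_n}-\epsilon_0)^2\mathbf 1\{s_1=v\}\big]\to\omega_v$$
for each possible membership pattern $v$. For a reference target, we also assume $\mathbb Es_1\to\pi$, $P_n(G_0)\to\pi_0>0$ and $\mathbb Eg_{01}^2\to\sigma_0^2>0$, and put $b=\pi/\pi_0$. For a known target, terms involving $b$ are omitted. Define
$$\Sigma=\sum_v\omega_vvv^\top,\qquad\Omega=\Sigma+\sigma_0^2bb^\top.\tag{B.4}$$
Both matrices belong to $\mathcal N_m$, by C2.

**Lemma B.3.** *Along this subsequence, $T_n\le R_n+o_p(1)$, where $R_n\xrightarrow{d}q((W+\mu)^+,\Omega)$ and $W\sim N(0,\Omega)$. For a known target, $T_n=R_n+o_p(1)$.*

*Proof.* Put
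$$Z_n=n^{-1/2}\sum_ig_i,\qquad Z_{0n}=n^{-1/2}\sum_ig_{0i},\qquad W_n=Z_n-bZ_{0n},\qquad R_n=q(W_n,\Omega).$$
Condition C3 and Markov's inequality give $\max_i|M_i-\theta_{P_n}|=o_p(\sqrt n)$. The weak law for uniformly integrable arrays gives $\widehat\Sigma=n^{-1}\sum_ig_ig_i^\top\to\Sigma$ in probability.

We have $W_n-\mathbb EW_n=O_p(1)$, so coordinates with $\mu_j=-\infty$ tend to $-\infty$. On the other coordinates $\mathbb Eg_1\to0$, and $g_1g_{01}=0$. Their covariance matrix therefore tends to the corresponding block of $\Omega$. Lyapunov's theorem gives $W_n^+\xrightarrow{d}(W+\mu)^+$, and Lemma B.1 gives the limit of $R_n$.

*Known target.* Let $\hat\lambda$ be a maximizer for $q(Z_n,\widehat\Sigma)$. It is $O_p(1)$ by Lemma B.1. The numbers $d_i=n^{-1/2}\hat\lambda^\top g_i$ then satisfy the hypotheses of Lemma B.2, with $D=q(Z_n,\widehat\Sigma)=R_n+o_p(1)$. The vector in part (i) is feasible because
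$$\sum_i(1-d_i)g_i=\sqrt n\,(Z_n-\widehat\Sigma\hat\lambda)\le0.$$
Every feasible $p$ satisfies $\sum_ip_id_i\le0$, since $\hat\lambda\ge0$. Hence $T_n=D+o_p(1)$.

*Reference target.* Let $\lambda^*=O_p(1)$ be a maximizer for $q(W_n,\Omega)$, and set
$$y=-\sigma_0^2b^\top\lambda^*,\qquad\tilde\theta=\theta_{P_n}+\frac{Z_{0n}-y}{\pi_0\sqrt n}.$$
Let $\tilde Z,\tilde Z_0$ be the normalized sums at $\tilde\theta$, and let $\tilde\Sigma,\tilde\sigma_0^2$ be the corresponding sample second moments. Since $\tilde\theta-\theta_{P_n}=O_p(n^{-1/2})$,
$$\tilde Z=W_n+by+o_p(1),\quad\tilde Z_0=y+o_p(1),\quad\tilde\Sigma=\Sigma+o_p(1),\quad\tilde\sigma_0^2=\sigma_0^2+o_p(1).$$
Take a maximizer $\tilde\lambda$ for $q(\tilde Z,\tilde\Sigma)$ and put
$$d_i=n^{-1/2}\{\tilde\lambda^\top g_i(\tilde\theta)+\tilde Z_0\tilde\sigma_0^{-2}g_{0i}(\tilde\theta)\}.$$
Because $g_i(\tilde\theta)g_{0i}(\tilde\theta)=0$, we have $\sum_i(1-d_i)g_i(\tilde\theta)\le0$ and $\sum_i(1-d_i)g_{0i}(\tilde\theta)=0$. For the same reason, Lemma B.2 applies with $D=q(\tilde Z,\tilde\Sigma)+\tilde Z_0^2/\tilde\sigma_0^2$. Therefore
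$$T_n\le q(W_n+by,\Sigma)+y^2/\sigma_0^2+o_p(1).$$
Finally, $W_n+by-\Sigma\lambda^*=W_n-\Omega\lambda^*$. By (B.1), $\lambda^*$ is also a maximizer for $q(W_n+by,\Sigma)$. The right side thus equals $\lambda^{*\top}\Omega\lambda^*+o_p(1)=R_n+o_p(1)$. ∎

**Proof of Theorem 1.** Apply Lemma B.3 with $P_n=P$ and $\mu=0$. ∎

### B.3 Proof of Theorem 2

The next lemma is a Gaussian form of the higher Schläfli formulas of Schlenker and Souam (2003). We derive it directly from the identity of Plackett (1954).

**Lemma B.4.** *Let $\Sigma_t=\Sigma_0+t\Delta$ be positive definite for $t$ in an open interval. On that interval,*
$$\frac{d}{dt}h_j(\Sigma_t)=\delta_j(t):=\frac12\sum_{|S|=j}\mathbb E\Big[\operatorname{tr}(\Sigma_{t,S}^{-1}\Delta_S)-\lambda^\top\Delta\lambda\,;\,A_S\Big],\tag{B.5}$$
*where $\lambda$, $A_S$ and the expectation refer to $\Sigma_t$.*

*Proof.* Let $\varphi_t$ be the density of $N(0,\Sigma_t)$. Put $F(z,t)=e^{-\nu q(z,\Sigma_t)/2}$ and $\psi(t)=\int F\varphi_t\,dz$. The maximizer is unique and continuous, so the envelope theorem gives $\partial_tq=-\lambda^\top\Delta\lambda$ and $\nabla_zq=2\lambda$. Hence
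$$\partial_tF=\tfrac\nu2(\lambda^\top\Delta\lambda)F,\qquad\nabla_zF=-\nu\lambda F.$$
The gradient is locally Lipschitz in $z$. In the interior of $A_S$,
$$\operatorname{tr}(\Delta\nabla_z^2F)=\big\{\nu^2\lambda^\top\Delta\lambda-\nu\operatorname{tr}(\Sigma_{t,S}^{-1}\Delta_S)\big\}F.$$
All these derivatives grow at most polynomially in $z$, locally uniformly in $t$. We may therefore differentiate under the integral, use Plackett's identity $\partial_t\varphi_t=\frac12\operatorname{tr}(\Delta\nabla^2\varphi_t)$, and integrate by parts twice. No terms arise on the boundaries of the sets $A_S$, since $\nabla_zF$ is locally Lipschitz. This gives
$$\psi'(t)=\frac\nu2\sum_S\mathbb E\Big[\big\{(1+\nu)\lambda^\top\Delta\lambda-\operatorname{tr}(\Sigma_{t,S}^{-1}\Delta_S)\big\}F\,;A_S\Big].$$
Apply (B.2) with $k=2$ and $k=0$. Since $(1+\nu)u^2=1$,
$$\psi'(t)=-\nu\sum_j\delta_j(t)u^j=\sum_j\delta_j(t)(u^j-u^{j-2}).$$
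Clearly $\delta_0=0$. Also $\delta_1=0$, because $\mathbb E[\lambda_i^2\mid A_{\{i\}}]=1/(\Sigma_t)_{ii}$.

By (B.3), each $w_j(\Sigma_t)$ is a fixed linear combination of the functions $\psi(t)$ for $m+1$ values of $u$, and so is differentiable. Comparing coefficients gives $w_j'=\delta_j-\delta_{j+2}$, with $\delta_j=0$ for $j>m$. Summing over $j,j+2,\dots$ proves (B.5). ∎

**Proof of Theorem 2.** Put $\Delta=\Sigma_1-\Sigma_0$, which is nonnegative with zero diagonal. In case (b) we may add $\eta I$ to both matrices and let $\eta\downarrow0$ at the end. We may therefore assume that $\Sigma_t$ is positive definite for $0\le t<1$.

We first show that
$$\operatorname{tr}(\Sigma_{0,S}^{-1}\Delta_S)\le0\quad\text{for every }S.\tag{B.6}$$
In case (b) the trace is zero, since $\Sigma_{0,S}^{-1}$ is block diagonal and $\Delta_S$ vanishes on those blocks. In case (a), write $\Theta=\Sigma_0^{-1}$, so that
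$$\Sigma_{0,S}^{-1}=\Theta_S-\Theta_{SS^c}\Theta_{S^c}^{-1}\Theta_{S^cS}.$$
For large $\kappa$, the matrix $I-\Theta_{S^c}/\kappa$ is nonnegative and has norm less than one. The Neumann series then gives $\Theta_{S^c}^{-1}\ge0$. Since $\Theta_{SS^c}\le0$, the off-diagonal entries of $\Sigma_{0,S}^{-1}$ are nonpositive, and (B.6) follows.

Next, $\operatorname{tr}(\Sigma_{t,S}^{-1}\Delta_S)$ is the derivative of the concave function $t\mapsto\log\det\Sigma_{t,S}$. By (B.6), it is nonpositive throughout $[0,1)$. Moreover, $\lambda^\top\Delta\lambda\ge0$ because $\lambda\ge0$. Every term of (B.5) is therefore nonpositive, and continuity at $t=1$ gives $h_j(\Sigma_1)\le h_j(\Sigma_0)$.

In case (a), suppose $\Delta_{ik}>0$ and $2\le j\le m$. Choose $S\supset\{i,k\}$ with $|S|=j$. Then $\lambda^\top\Delta\lambda>0$ on $A_S$, which has positive probability, so $\delta_j(t)<0$ on $[0,1)$. The statements about tails follow from (3.3). ∎

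### B.4 Proof of Theorem 3

Fix $x>0$. Choose sample sizes and laws along which the rejection probability tends to $\operatorname{Size}(x)$, and pass to a subsequence as in Lemma B.3. Since $\mu\le0$, we have $q((W+\mu)^+,\Omega)\le q(W,\Omega)$. The latter has no atom at $x$, so
$$\operatorname{Size}(x)\le\mathbb P(Q_\Omega>x)\tag{B.7}$$
for some $\Omega$ of the form (B.4). Theorem 2(a), with $\Sigma_1=\Omega$ and $\Sigma_0$ its diagonal part, bounds the right side by $B_m(x)$. The equality statement follows from Theorem 1 and the strictness in Theorem 2. ∎

### B.5 Proof of Theorem 4

We use two published results.

**Lemma B.5** (Ball, 1989; Barthe, 1998). *Let $e_a\in\mathbb R^r$ be finitely many unit vectors and let $\gamma_a>0$ satisfy $\sum_a\gamma_ae_ae_a^\top=I_r$. For every integrable $\phi\ge0$ on $\mathbb R$,*
$$\int\prod_a\phi(e_a^\top y)^{\gamma_a}\,dy\ \le\ \Big(\int\phi\Big)^r\ \le\ \int^*\sup\Big\{\prod_a\phi(t_a)^{\gamma_a}:y=\sum_a\gamma_at_ae_a\Big\}dy,$$
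*where $\int^*$ denotes the outer integral.*

**Lemma B.6** (Chatterjee, 2009, Theorem 2.2). *Let $\xi\sim N(0,I_r)$ and $H\in C^2(\mathbb R^r)$. Suppose $H(\xi)$ has a finite fourth moment and variance $\sigma^2>0$. Its total variation distance from the normal law with the same mean and variance is at most*
$$2\sqrt5\,\sigma^{-2}\big(\mathbb E\|\nabla H(\xi)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2H(\xi)\|_{\rm op}^4\big)^{1/4}.$$

Goldstein et al. (2017) applied inequalities of the second kind to chi-bar-square variables. We apply Lemma B.6 to a majorant whose variance has a sharp bound.

**Proof of Theorem 4.** It suffices to bound the right side of (B.7). By (B.4), $\Omega=A^\top A$, where $A\ge0$ has rows $\sqrt{\omega_v}\,v^\top$ and $\sigma_0b^\top$. The vector $b$ lies in the span of the membership patterns, so $\operatorname{rank}A\le r$. Taking the direct sum of $A$ with an identity matrix only adds an independent nonnegative term to $Q_\Omega$. We may thus assume that the rank equals $r$.

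Let the columns of $O$ be an orthonormal basis of the column space of $A$, and let $\xi\sim N(0,I_r)$. Then $Z=A^\top O\xi\sim N(0,\Omega)$. For $\lambda\ge0$, the vector $y=O^\top A\lambda$ satisfies
$$Oy=A\lambda\ge0,\qquad y^\top\xi=\lambda^\top Z,\qquad\|y\|^2=\lambda^\top\Omega\lambda.$$
Put $C=\{y:Oy\ge0\}$. Since $O$ is an isometry,
$$Q_\Omega\le\max_{y\in C}(2y^\top\xi-\|y\|^2)=\|\Pi_C\xi\|^2\le U:=\|(O\xi)^+\|^2.\tag{B.8}$$
Write the nonzero rows of $O$ as $\sqrt{\gamma_a}\,e_a^\top$ with $\|e_a\|=1$. Then $\sum_a\gamma_ae_ae_a^\top=I_r$ and $\sum_a\gamma_a=r$, and $C^*$ is generated by the $e_a$. The cone $C$ is pointed and nonzero, so neither $C$ nor $C^*$ is a subspace.

*Part (a).* In Lemma B.5, take $\phi$ to be the standard normal density times $\mathbf 1_{[0,\infty)}$. The first inequality gives $h_r(C)=\mathbb P(\xi\in C)\le2^{-r}$.

In the second inequality, $\|\sum_a\gamma_at_ae_a\|^2\le\sum_a\gamma_at_a^2$, so the supremum is at most the $N(0,I_r)$ density times $\mathbf 1_{C^*}$. Hence $v_0(C)=\mathbb P(\xi\in C^*)\ge2^{-r}$, that is, $h_2(C)\le\frac12-2^{-r}$.

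For $y,y'\in C$ we have $y^\top y'=(Oy)^\top Oy'\ge0$, so $C\subset C^*$. When $r=4$, (F1) and (F2) give
$$v_3(C)=h_3(C)\le h_3(C^*)=v_1(C)=\tfrac12-v_3(C),$$
and hence $h_3(C)\le\frac14$.

Each of these bounds is the value for the orthant $\mathbb R^r_+$. Together with $h_1=\frac12$, they cover all indices $1\le j\le r$ when $r\le4$. Now use (B.8) and the identity (3.3) for the weights $v_j(C)$.

*Part (b).* Put $z_a=e_a^\top\xi$ and $\rho_{aa'}=e_a^\top e_{a'}$. Then
$$U=\tfrac12\|\xi\|^2+\tfrac12\sum_a\gamma_az_a|z_a|.$$
The two terms are even and odd in $\xi$, respectively. Thus they are uncorrelated, and $\mathbb EU=r/2$.

The Hermite expansion of $z|z|$ gives
$$\mathbb E\big[z_a|z_a|\,z_{a'}|z_{a'}|\big]=\sum_{k\text{ odd}}\beta_k\rho_{aa'}^k,\qquad\beta_k\ge0,\quad\sum_k\beta_k=3.$$
For $k=1$, we have $\sum_{a,a'}\gamma_a\gamma_{a'}\rho_{aa'}=\|\sum_a\gamma_ae_a\|^2\le r$. For $k\ge3$, we have $\sum_{a,a'}\gamma_a\gamma_{a'}\rho_{aa'}^k\le\sum_{a,a'}\gamma_a\gamma_{a'}\rho_{aa'}^2=r$. Therefore
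$$r/2\le\operatorname{Var}U\le5r/4.$$

The gradient $\nabla U=2O^\top(O\xi)^+$ is $2$-Lipschitz, and $\mathbb E\|\nabla U\|^4\le16\,\mathbb EU^2\le24r^2$. Apply Lemma B.6 to Gaussian mollifications of $U$. Their Hessians have norm at most $2$, and they converge to $U$ in $L^4$ together with their gradients. With $\bar\Phi$ the standard normal tail, we obtain
$$\sup_x\Big|\mathbb P(U>x)-\bar\Phi\Big(\frac{x-r/2}{\sqrt{\operatorname{Var}U}}\Big)\Big|\le\eta_r:=\frac{40}{\sqrt r}.\tag{B.9}$$
The case $O=I_r$ has tail $B_r$ and variance exactly $5r/4$. Using (B.9) twice gives, for $x\ge r/2$,
$$\mathbb P(U>x)\le\bar\Phi\Big(\frac{x-r/2}{\sqrt{5r/4}}\Big)+\eta_r\le B_r(x)+2\eta_r.\tag{B.10}$$

*Part (c).* Choose $r_0$ so that $\eta_r\le\frac12\min(\alpha,\frac12-\alpha)$ for $r\ge r_0$. For such $r$, the first inequality of (B.10) shows that every critical value of at least
$$r/2+\sqrt{5r/4}\;\bar\Phi^{-1}(\alpha-\eta_r)$$
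is valid. On the other hand, (B.9) for $O=I_{r+N}$ gives
$$c_\alpha(r+N)\ge(r+N)/2+\sqrt{5r/4}\;\bar\Phi^{-1}(\alpha+\eta_r).$$
By the mean value theorem, $\sqrt r\,\{\bar\Phi^{-1}(\alpha-\eta_r)-\bar\Phi^{-1}(\alpha+\eta_r)\}$ is bounded over $r\ge r_0$. Hence a single $N$ works for all $r\ge r_0$.

For $r<r_0$, use $U\le\|\xi\|^2$ and enlarge $N$ until $c_\alpha(N)$ exceeds the upper $\alpha$-quantile of $\chi^2_{r_0}$. ∎

## C Proof of the corollary in Section 4

Let $S_P=\{j:\epsilon_{G_j}\le\epsilon_0\}$. Apply Theorem 3 to each of the finitely many nonempty values of $S_P$. It shows that $S_P$ is retained with probability at least $1-\alpha-o(1)$, uniformly in $P$. On that event, $|S_P\cap R|\le\widehat V(R)$ for every $R$. ∎

## D Proof of the corollary in Supplemental Material A

*Part (a).* Let $a_1,\dots,a_m\in\mathbb R^m$ have Gram matrix $\Sigma$ and generate the cone $C$. We may take $\zeta_i=\Gamma a_i$, where $\Gamma$ is a $k\times m$ matrix of independent standard normal variables.

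Since $\Sigma\in\mathcal N_m$, no nontrivial nonnegative combination of the $a_i$ vanishes. Thus the origin lies in the convex hull exactly when $\ker\Gamma$ meets $C\setminus\{0\}$. By (F2), this event has probability $2h_{k+1}(\Sigma)$. Theorem 2(a) bounds it by $2h_{k+1}(I)$, strictly unless $\Sigma$ is diagonal. Pascal's rule turns $2h_{k+1}(I)$ into the stated sum.

*Part (b).* For a polytope $K$, let $C_\eta(K)$ be the cone over $\{1\}\times\eta K$. Its $(j+1)$-dimensional faces are the cones over the $j$-dimensional faces $E$ of $K$. As $\eta\downarrow0$, the internal angle of such a face is $\eta^j\operatorname{vol}_j(E)\{1+o(1)\}/|\mathbb S^j|$.

The normal cone of that face is the image of the normal cone of $K$ at $E$ under $y\mapsto(-\eta y^\top x_E,y)$, for any $x_E\in E$. Its external angle therefore tends to that of $E$. Since $V_j(K)$ is the sum of the face volumes weighted by external angles,
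$$h_{j+1}(C_\eta(K))=\eta^jV_j(K)/|\mathbb S^j|+o(\eta^j).\tag{D.1}$$

Let $K_0$ be the centered regular simplex with $m$ vertices, unit edges and circumradius $R$. The unit generators of $C_{\eta'}(K_0)$ are at mutual distance $\eta=\eta'(1+\eta'^2R^2)^{-1/2}$.

Now let $K$ be the convex hull of $m$ points of diameter at most one. The corresponding $m$ unit generators of $C_\eta(K)$ are at mutual distance at most $\eta$, because projection onto the unit ball is $1$-Lipschitz. For small $\eta'$, Theorem 2(a) with equicorrelation $1-\eta^2/2$ gives
$$h_{j+1}(C_\eta(K))\le h_{j+1}(C_{\eta'}(K_0)).$$
Divide by $\eta^j$, let $\eta'\downarrow0$, and apply (D.1) to obtain $V_j(K)\le V_j(K_0)$. ∎
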